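# Assigning tasks to agents in two time slots: short proofs from one exchange lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling as many two-agent tasks as possible in two time slots is the maximum 2-edge-colorable subgraph problem. Aloisio and Mkrtchyan classified its parameterized complexity for a range of parameters. We give short proofs of their main results, with running times at least as good. One exchange lemma yields all three width algorithms. For a simple graph on $n$ vertices, given with a decomposition of width $h$, they take time $9^h\,\mathrm{poly}(h)\,n$ for treewidth, $16^h\,\mathrm{poly}(h)\,n$ for branchwidth, and $O(n^{6h+8})$ for cliquewidth. The cliquewidth algorithm needs no recurrence for the join operation and no matching subroutine, and its exponent is linear in $h$ rather than quadratic.

## 1. Introduction

Suppose that every task needs two specified agents, that no agent can work on two tasks at once, and that two time slots are available. View the agents as vertices and the tasks as edges. A schedule is then a pair of disjoint matchings, and we want the pair with the most edges.

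Aloisio and Mkrtchyan [2] studied this problem under many parameters. Their main result is a classification, summarized in their Section 2 and Table 1, and we prove all of it as Theorem 1 below. Its most involved part is a polynomial algorithm for bounded cliquewidth. That algorithm keeps nine kinds of counters for each pair of labels. It has a recurrence for each of the four cliquewidth operations, and it handles a join by rearranging a partial solution and solving two matching problems.

We avoid this analysis by using symmetry. Vertices with the same neighbors along the unprocessed edges can be permuted, so it only matters *how many* of them have used each set of colors. If the edges of a join are processed one star at a time, the vertices always fall into few such groups. The algorithm can therefore try every coloring of the next star and discard duplicates. With groups of size one, the same rule handles treewidth and branchwidth.

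Section 2 states the problem and the theorem, and Section 3 discusses earlier work. Section 4 proves the exchange lemma. Section 5 treats hardness, treewidth and the parameters that reduce to treewidth. Section 6 treats branchwidth and cliquewidth, Section 7 treats two deletion problems, and Section 8 concludes.

## 2. Problem definition

Throughout, $G=(V,E)$ is a simple graph with $n\ge 2$ vertices and $m$ edges, and $N(v)$ is the neighborhood of $v$. We write $\delta$ and $\Delta$ for the minimum and maximum degree, and $\nu$ for the size of a maximum matching. The dimension of the cycle space is $d=m-n+(\text{number of components})$. For connected $G$, $\mathrm{MaxLeaf}$ is the largest number of leaves of a spanning tree.

A *coloring* of $F\subseteq E$ is a map $c\colon F\to\{0,1,2\}$ for which $c^{-1}(1)$ and $c^{-1}(2)$ are matchings. The value $0$ means uncolored. The *size* of $c$ is the number of edges with color $1$ or $2$. A coloring of $E$ is *maximum* if it has the largest possible size, denoted by $\nu_2(G)$.

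**Problem 1** (maximum 2-edge-colorable subgraph). Given $G$, find a maximum coloring of $E$.

**Theorem 1.**

1. *Problem 1 is NP-hard on cubic graphs. It is also NP-hard on graphs that have radius $1$, diameter $2$, a unique vertex of maximum degree, and $n-\Delta=n-\mathrm{MaxLeaf}=1$.*
2. *Given a tree decomposition of width $h$, Problem 1 can be solved in time $9^h\,\mathrm{poly}(h)\,n$.*
3. *Problem 1 can be solved in time $3^d\,\mathrm{poly}(n)$. It can also be solved in time $81^\theta\,\mathrm{poly}(n)$, where $\theta$ is any of $\nu$, $n-\delta$ and, for connected $G$, $\mathrm{MaxLeaf}$.*
4. *Given a branch decomposition of width $h$, Problem 1 can be solved in time $16^h\,\mathrm{poly}(h)\,n$.*
5. *Given a cliquewidth expression with $h$ labels, Problem 1 can be solved in time $O(n^{6h+8})$.*
6. *Whether $G$ can be made 2-edge-colorable by deleting at most $k$ edges can be decided in time $O(3^k(n+m))$. For at most $k$ vertices, the time is $O(4^k(n+m))$.*

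Times refer to the unit-cost RAM and do not include reading the given decomposition. Table 1 compares the bounds.

**Table 1.** Bounds stated in [2] and bounds proved here. A star hides factors polynomial in $n$.

| Parameter | Stated in [2] | Here |
|---|---|---|
| Radius, diameter, $\delta$, $\Delta$, $n-\Delta$, $n-\mathrm{MaxLeaf}$, number of vertices of degree $\Delta$ | paraNP-hard | paraNP-hard |
| Treewidth $h$ | $O(6^{4(h+1)/3}n)$ | $9^h\,\mathrm{poly}(h)\,n$ |
| Branchwidth $h$ | $O(36^h n)$ | $16^h\,\mathrm{poly}(h)\,n$ |
| Cliquewidth $h$ | $O(h^2n^{16h^2-14h-1}(n+m))$ | $O(n^{6h+8})$ |
| $\nu$ | FPT, via treewidth | $O^*(81^\nu)$, via treewidth |
| $d$ | $O^*(3^d)$ | $O^*(3^d)$ |
| $\theta=\mathrm{MaxLeaf}$ | $O^*(2^{(\theta+1)^2})$ | $O^*(81^\theta)$ |
| $\theta=n-\delta$ | $O^*(2^{4\theta^2})$ | $O^*(81^\theta)$ |
| Deleting $k$ edges | $O^*(3^k)$ | $O(3^k(n+m))$ |
| Deleting $k$ vertices | $O^*(2^{(k+1)^2+k})$ | $O(4^k(n+m))$ |

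Each bound on the right implies the one on its left. In particular, $9<6^{4/3}$, and $6h+8<16h^2-14h-1$ for $h\ge2$. A graph of cliquewidth $1$ has no edges.

The three width rows assume that a decomposition is supplied. Theorem 8 of [2], on treewidth, does not say so, but its proof calls an algorithm that needs one, and we read it in that way. Remark 1 explains what holds when no decomposition is given.

## 3. Motivation and related work

Feige, Ofek and Wieder [9] studied the approximability of maximum edge-colorable subgraphs, motivated by call admission in communication networks. Further parameterized results are due to Agrawal et al. [1] and to Grüttemeier, Komusiewicz and Morawietz [10]. Mkrtchyan [12] later published a journal article on the case of two colors. Our comparisons are with [2], which contains the only earlier proof of the cliquewidth result that we know.

Several of our ingredients are known. Counting states within label classes is a standard route to polynomial algorithms on bounded cliquewidth; see Espelage, Gurski and Wanke [8]. Grouping vertices by their outside neighbors is the viewpoint of module-width [14]. The closest precedent for our treatment of joins is the work of Bojikian et al. [4]. For spanning trees with a prescribed number of leaves, they add edges one at a time and reduce the family of partial solutions after each addition.

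With groups of size one, our procedure is the textbook dynamic program on a decomposition, and Section 7 is textbook branching [6]. We claim no novelty for these methods or for the elementary width bounds in Section 5. Our contribution is to arrange the computation so that one permutation argument proves all three width algorithms correct. No result of [2] is used.

## 4. Some auxiliary results

The *border* $\partial F$ of $F\subseteq E$ is the set of vertices incident both to an edge of $F$ and to an edge of $E\setminus F$. The *palette* $P_c(v)\subseteq\{1,2\}$ is the set of colors that a coloring $c$ uses at $v$. Colorings of disjoint sets $F$ and $F'$ combine into a coloring exactly when their palettes are disjoint at every vertex of $\partial F\cap\partial F'$.

Our width algorithms maintain pairwise disjoint, possibly empty, edge sets called *pieces*. Each piece has a list of colorings. Initially there are no pieces, and three operations are allowed.

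- **Open.** Create a piece from unused edges, and list all its colorings.
- **Merge.** Replace two pieces by their union. List every coloring obtained by combining one entry from each of the two lists.
- **Prune** a piece $F$. Partition $\partial F$ into *groups*. Each group must be a single vertex, or consist of vertices that have the same neighborhood in $G-F$ and are incident to no edge of another piece. The *signature* of a coloring records, for each group and each palette, how many vertices of the group have that palette. For each signature that occurs in the list, keep just one entry, of largest size.

**Lemma 1** (exchange lemma). *After any sequence of these operations, some maximum coloring of $E$ restricts to a listed coloring on every piece.*

*Proof.* The statement holds initially, and opening and merging clearly preserve it. Consider a pruning of $F$. Write the maximum coloring available before this step as $c\cup r$, where $c$ colors $F$ and $r$ colors $E\setminus F$. Let $c'$ be the entry kept for the signature of $c$.

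As the signatures agree, there is a permutation $\pi$ of $V$ that maps each group onto itself, fixes all other vertices, and satisfies
$$P_{c'}(\pi(v))=P_c(v)\qquad\text{for all }v\in\partial F.$$
Since $v$ and $\pi(v)$ always have the same neighborhood in $G-F$, the map $\pi$ is an automorphism of $G-F$. Hence $r'(\pi(u)\pi(v))=r(uv)$ defines a coloring $r'$ of $E\setminus F$ of the same size as $r$. For $v\in\partial F$,
$$P_{c'}(\pi(v))\cap P_{r'}(\pi(v))=P_c(v)\cap P_r(v)=\emptyset .$$
So $c'\cup r'$ is a coloring. It is maximum, because $c'$ is at least as large as $c$. Finally, $\pi$ fixes both ends of every edge of another piece, so $r'$ agrees with $r$ on those pieces. ∎

The border of $E$ is empty. Thus, once $E$ is a piece and has been pruned, its list consists of one maximum coloring. **Every procedure that reaches this state is correct**, and it only remains to bound running times.

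Call a pruning *plain* if all groups are single vertices. This is always allowed, and a signature is then just the tuple of palettes on the border.

**Lemma 2.** *Let $F$ and $F'$ be plainly pruned pieces, with $a=|\partial F\cap\partial F'|$ and $b=|\partial F\,\triangle\,\partial F'|$. They can be merged, and the result plainly pruned, in time $9^a4^b\,\mathrm{poly}(a+b)$.*

*Proof.* Store each list as an array indexed by signatures. An entry holds its size and pointers to the two entries from which it was formed, so that the final coloring can be recovered by following pointers. For each border vertex, also store how many of its edges lie in the piece. These numbers identify the new border.

At a vertex of both borders, each color is used by the first coloring, by the second, or by neither, which gives $9$ possibilities. At a vertex of only one border there are $4$ palettes. Enumerate these $9^a4^b$ compatible pairs of signatures. For each pair present in the arrays, add the two sizes and take unions of palettes on $\partial(F\cup F')\subseteq\partial F\cup\partial F'$. Keep the best result for each new signature. ∎

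## 5. First results: hardness, treewidth and related parameters

### 5.1. Hardness

Holyer [11] proved that deciding whether a cubic graph is 3-edge-colorable is NP-complete.

*Proof of Theorem 1(1).* A cubic graph $G$ has $\nu_2(G)=n$ exactly when it has two disjoint perfect matchings. This happens exactly when it is 3-edge-colorable, since the remaining edges form a third perfect matching. This proves the first claim.

Obtain $G'$ from a cubic graph $G$ by adding vertices $x,y,z$ and joining $z$ to all other vertices. A coloring of $G'$ colors at most two edges at $z$, and every coloring of $G$ extends by giving $zx$ color $1$ and $zy$ color $2$. Hence $\nu_2(G')=\nu_2(G)+2$. The vertex $z$ is the center of a spanning star of $G'$ and has degree $n+2\ge6$, while all other degrees are at most $4$. So $G'$ has all the stated properties. ∎

### 5.2. Treewidth

A *tree decomposition* of width $h$ is a tree whose nodes $t$ carry *bags* $B_t\subseteq V$ of size at most $h+1$. Every edge lies within some bag, and the bags containing any given vertex form a nonempty subtree. We use two standard facts [6]: such a decomposition can be taken to have $O(n)$ nodes, and its existence implies $m\le hn$.

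*Proof of Theorem 1(2).* Root the tree and assign each edge to one bag containing it. Working upwards, we build at each node $t$ the piece of all edges assigned within its subtree. Start from an empty piece. Merge into it, one at a time, the pieces of the children and the edges assigned to $t$, each opened as its own piece. Prune plainly after every operation.

A border vertex of a child's piece occurs in bags both inside and outside the child's subtree, so it lies in $B_t$. The ends of the edges assigned to $t$ also lie in $B_t$. Therefore all borders involved at $t$ are subsets of $B_t$, and $a+b\le h+1$ in Lemma 2. There are $O(n+m)$ merges, each taking time $9^{h+1}\mathrm{poly}(h)$, and the last piece is $E$. ∎

### 5.3. Parameters that reduce to treewidth

*Proof of Theorem 1(3).* In each case, we either solve the problem directly or find a tree decomposition in polynomial time and apply part (2).

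*Matching number.* The ends of a maximal matching form a vertex cover $C$ with $|C|\le2\nu$. The bags $C\cup\{v\}$, for $v\in V$, arranged on a path, have width at most $2\nu$.

*MaxLeaf.* Take a breadth-first search tree with layers $L_0,L_1,\dots$. Distinct vertices of a layer root disjoint subtrees, each containing a leaf, so $|L_j|\le\mathrm{MaxLeaf}$. The bags $L_j\cup L_{j+1}$, arranged on a path, have width less than $2\,\mathrm{MaxLeaf}$.

*The parameter $n-\delta$.* If $n\le2(n-\delta)$, use the single bag $V$. Otherwise $\delta>n/2$, and we use Dirac's theorem as in [2]: a graph with $n\ge3$ and $\delta\ge n/2$ has a Hamiltonian cycle [7], which can be found in polynomial time [5]. The cycle contains two disjoint matchings of size $\lfloor n/2\rfloor$, and this is optimal.

*Cycle space.* While some block $B$ has a vertex $v$ of degree at least $3$ in $B$, delete $v$ from the graph. Since $B-v$ is connected, removing two edges of $B$ at $v$ leaves $B$ connected and lowers the dimension of the cycle space by $2$. Removing the rest of $v$ cannot raise it. So at most $d/2$ vertices are deleted.

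Every remaining block is a vertex, an edge or a cycle. Triangulating the cycles and linking the blocks gives a tree decomposition of width at most $2$. Add the deleted vertices to every bag. The width is then at most $d/2+2$, and $9^{d/2+2}=81\cdot3^d$. ∎

## 6. Algorithms for branchwidth and cliquewidth

### 6.1. Branchwidth

A *branch decomposition* of width $h$ is a tree whose leaves are the edges of $G$ and whose inner nodes have degree $3$. Each tree edge splits $E$ into two sets, and their common border must have at most $h$ vertices. Robertson and Seymour [15] showed that $G$ then has treewidth at most $\max\{1,\,3h/2-1\}$. In particular, $m=O((h+1)n)$.

*Proof of Theorem 1(4).* We may assume $m\ge2$. Subdivide a tree edge and root the tree at the new node. Open a piece at each leaf, merge at each inner node, and prune plainly after every operation. Each of the $m-1$ merges has $2a+b=|\partial F|+|\partial F'|\le2h$. So $9^a4^b\le4^{2a+b}\le16^h$, and Lemma 2 gives the bound. ∎

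### 6.2. Cliquewidth

An *expression with $h$ labels* builds $G$ from single labeled vertices by three operations: disjoint union, renaming a label, and adding all edges between two different labels. Its unions form a rooted binary tree with leaf set $V$. We identify each node of this tree with the set $X$ of vertices below it.

Partition $X$ into *classes*, putting $u$ and $v$ together when $N(u)\setminus X=N(v)\setminus X$. There are at most $h$ classes. Indeed, all edges leaving $X$ are created after $X$ has been formed, and from then on equally labeled vertices are treated alike. This is the only property of the expression that we need.

We also need a count: **a pruning with at most $g$ groups leaves at most $n^{3g}$ entries.** The members of a group have a common neighbor, which lies outside the group, so a group has at most $n-1$ vertices. A signature is therefore determined by three numbers in $\{0,\dots,n-1\}$ per group, one for each nonempty palette.

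*Proof of Theorem 1(5).* Let $E(X)$ be the set of edges with both ends in $X$. Working upwards, we build for each node $X$ the piece $E(X)$, with at most $n^{3h}$ entries. At a leaf we open an empty piece.

Consider a node $Z$ with children $X$ and $Y$. All current pieces other than $E(X)$ and $E(Y)$ belong to nodes disjoint from $Z$, so they touch no vertex of $Z$. Order $X$ as $x_1,\dots,x_p$ so that each class is an interval, and put $X_i=\{x_1,\dots,x_i\}$, with $X_0=\emptyset$.

Merge $E(X)$ and $E(Y)$ into a piece $F_0$. For $i=1,\dots,p$, open the star of edges from $x_i$ to $Y$, and merge it with $F_{i-1}$ to obtain $F_i$. The neighborhood of $v\in Z$ in $G-F_i$ is
$$
\begin{cases}
N(v)\setminus(Y\cup X_i) & \text{if } v\in Y,\\
N(v)\setminus(X\cup Y) & \text{if } v\in X_i,\\
N(v)\setminus X & \text{if } v\in X\setminus X_i .
\end{cases}
$$
In each case it depends only on the class of $v$ in $X$ or $Y$. So take the classes of $Y$ and the classes of $X$, and split the latter between $X_i$ and $X\setminus X_i$. At most one class is split. Intersecting these sets with $\partial F_i$ gives at most $2h+1$ valid groups. We prune each $F_i$ with these groups as soon as it is formed, leaving at most $n^{6h+3}$ entries.

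The last piece is $F_p=E(Z)$. Prune it once more, using the classes of $Z$ intersected with its border. This leaves at most $n^{3h}$ entries, as required. At the root we obtain $E$.

For the running time, note that a star has at most $n^2$ colorings, since each color goes on one of at most $n-1$ edges or on none. Merging with a star thus examines at most $n^{6h+5}$ pairs, and forming $F_0$ examines at most $n^{6h}$. A coloring has at most $n$ colored edges. So a pair can be checked, combined and filed under its signature in time $O(n)$. There are $O(n^2)$ operations in all, giving time $O(n^{6h+8})$. ∎

**Remark 1.** The qualitative conclusions need no supplied decomposition. For a graph of treewidth $h$, Bodlaender's algorithm [3] finds a tree decomposition of width $h$ in time $f(h)\,n$, for a computable $f$. So Problem 1 is FPT for treewidth and, by [15], for branchwidth. For fixed $h$ and a graph of cliquewidth at most $h$, the algorithm of Oum and Seymour [13] finds an expression with at most $2^{3h+2}-1$ labels in polynomial time. So Problem 1 is polynomial on every class of bounded cliquewidth.

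**Remark 2.** The proof of Lemma 1 does not depend on the number of colors. With $q$ colors there are $2^q-1$ nonempty palettes, and a star has at most $n^q$ colorings. For fixed $q$, given an expression with $h$ labels, the same procedure finds a maximum $q$-edge-colorable subgraph in time $O(n^{(2^q-1)(2h+1)+q+3})$.

## 7. The two deletion problems

In [2], these problems are solved by iterative compression. Direct branching suffices, because a graph is 2-edge-colorable exactly when $\Delta\le2$ and no component is an odd cycle.

*Proof of Theorem 1(6).* Suppose first that $\Delta\le2$. Each component that is an odd cycle needs one deletion, of an edge or a vertex respectively, and one is enough. So we accept exactly when there are at most $k$ such components.

Otherwise, choose a vertex $v$ with three neighbors $u_1,u_2,u_3$, and reject if $k=0$. Every edge solution contains one of $vu_1,vu_2,vu_3$. Every vertex solution contains one of $v,u_1,u_2,u_3$. Try each choice, delete it, and recurse with budget $k-1$. The search tree has $O(3^k)$ or $O(4^k)$ nodes respectively, and each takes time $O(n+m)$. ∎

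## 8. Conclusion and future work

The three width algorithms differ only in the order in which they process edges and in their choice of groups. Lemma 1 proves them all correct. The other parts of the classification in [2] follow from treewidth, from the theorems of Holyer and Dirac, and from branching.

Table 1 of [2] leaves open whether Problem 1 is FPT for cliquewidth. Our algorithm lowers the exponent from quadratic to linear in the width, but it does not answer that question.
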